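\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}

\title{\textbf{On Marginal Products and Team Stability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When workers from a single population form pairs and can share output freely,
a stable matching need not exist. Chiappori, Galichon and Salani\'e showed
that in a finite market one exists exactly when the maximal surplus equals
that of an associated bipartite market, and in particular whenever every type
has an even number of members. This note gives a short, self-contained proof.
With even numbers, pay each worker the average of what the market would gain
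from one more worker of her type and what it would lose from one fewer. It is
immediate that no pair can block these wages, and an Euler tour shows that
they exhaust output. The general criterion and approximate stability follow in
a few lines, without linear programming.
\end{abstract}

\section{Introduction}

An old idea in labor economics is that competition pays workers their marginal
products, and that under constant returns these payments add up to total
output. Partnerships seem a poor place to apply it. Lawyers or doctors who
work in pairs are indivisible, so that adding one of them and removing one of
them may have very different effects. Worse, since they are all drawn from the
same population, there may be no stable way to pair them and divide their
earnings.

Chiappori, Galichon and Salani\'e (2019, hereafter CGS) showed that the second
difficulty is one of parity. They study the \emph{roommate problem} with
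transferable utility and finitely many types. Their main theorem says that a
stable matching exists if and only if the maximal surplus equals that of a
bipartite market formed from two copies of the population, with the surplus of
each match halved. It also identifies the stable matchings as optimal and the
stable payoffs as solutions of a dual program. Existence is guaranteed when
each type has an even number of members, and so it can always be restored by
removing at most one individual per type.

This note proves these results by taking marginal products literally. Let
$W(n)$ be the maximal surplus of a population with $n_x$ members of type $x$,
and let $e_x$ stand for one individual of type $x$. When the surplus is
symmetric and all the $n_x$ are positive and even, the wages
\[
u^*_x=\frac{W(n+e_x)-W(n-e_x)}{2}
\]
make every optimal matching stable. The reason is that
\[
W(n+e_x)\ \geq\ W(n-e_y)+\Phi_{xy},
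\]
where $\Phi_{xy}$ is the surplus of a pair, with equality when $x$ and $y$ are
partners in an optimal matching. The inequality just says that a newcomer of
type $x$ could be paired with someone of type $y$. For the equality, one
superposes two optimal matchings and deals their pairs alternately into two
piles along an Euler tour. Even numbers make the tour even, and this is the
whole argument.

\paragraph{Existing literature}
The proof of CGS introduces a fractional roommate problem and identifies it
with the bipartite problem. It takes an integral optimum from the
Birkhoff--von Neumann theorem and prices from the duality theorem of Shapley
and Shubik (1971), and then symmetrizes both. Related existence criteria are
due to Deng, Ibaraki and Nagamochi (1999), Eriksson and Karlander (2001) and
Talman and Yang (2011). The shortest route I know in the literature is that of
Bir\'o, Kern and Paulusma (2012) and Vazirani (2022), which rests on the
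half-integrality theorem of Balinski (1965) and the doubling device of
Nemhauser and Trotter (1975). Like CGS, it relies on duality and integrality
for the assignment problem. One can supply these by elementary means, through
K\H{o}nig's theorem as in Egerv\'ary (1931) or through suprema over chains as
in Rockafellar (1966), but one must still construct bipartite prices and
convert them. Here these stages disappear. The wages are written down at the
outset and checked in the roommate market itself. The only outside fact used
is the existence of Euler tours, whose two-sentence proof is included.

The ingredients have a history. In two-sided markets, Demange (1982) and
Leonard (1983) showed that marginal contributions give the extreme stable
payoffs; see also Gul and Stacchetti (1999), who obtain the extreme prices by
removing or duplicating an object. The wages $u^*$ are a roommate counterpart
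of the midpoint of these extremes, the fair division point of Thompson (1981).
Gabow (2012) expresses dual variables of general matching problems as optimal
values of perturbed problems. Recombining two optimal matchings to compare
their values is a standard device in the study of inequalities like those of
Shapley (1962). Both coloring and orienting edges along an Euler tour are
classical, and are associated with Petersen (1891). What I believe to be new
is the formula for the roommate problem with even types, and the proof of the
CGS theorem that it yields.

\section{A Simple Example}

\subsection{Two Marginal Products}

Take the example of CGS, with three types and
\[
\Phi=\begin{pmatrix}2&6&8\\6&2&5\\8&5&2\end{pmatrix}.
\]
With one individual per type there is no stable matching. With $n=(2,2,2)$ the
optimal matching consists of the pairs $12$, $13$ and $23$, so that $W(n)=19$.
Adding or removing one person gives:
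\[
\begin{array}{c|ccc}
x&1&2&3\\ \hline
W(n+e_x)&22&19&21\\
W(n-e_x)&13&16&14\\
u^*_x&4.5&1.5&3.5
\end{array}
\]
Paying everyone the gain from a newcomer would cost $10$, which is too little.
Paying everyone the loss from a departure would cost $28$, which is too much.
The average costs exactly $19$, and it is the stable payoff found by CGS.

\subsection{Reshuffling Pairs}

Why is $W(n+e_1)-W(n-e_3)$ no larger than $\Phi_{13}$? An optimal matching of
$n+e_1$ has the pairs $12,13,13$ and leaves a type~2 single. Pool these pairs
with those of the optimal matching of $n$, and replace one pair $13$ with a
marked pair $23^*$. Each type now appears four times, and the six pairs can be
chained into a closed tour:
\[
12,\quad 23^*,\quad 31,\quad 12,\quad 23,\quad 31.
\]
The pairs in odd positions are a matching of $n$. Those in even positions,
once the marked pair is discarded, are a matching of $n-e_3$. Therefore
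$W(n)+W(n+e_1)-\Phi_{13}\leq W(n)+W(n-e_3)$. The general proof is no
different.

\section{The Formal Setting}

\subsection{Matchings and Stability}

The model is that of CGS. The set of types $\X$ is finite, and a
\emph{population} is a vector $n$ of nonnegative integers indexed by $\X$. A
pair of types $x$ and $y$ produces $\Phi_{xy}\in\mathbb{R}$, and singles
produce zero. Write $\Pb=\max(0,\max_{x,y}\Phi_{xy})$. Until
Section~\ref{sec:roles}, the following is maintained.

\begin{assumption}\label{as:sym}
$\Phi_{xy}=\Phi_{yx}$ for all $x,y\in\X$.
\end{assumption}

A \emph{matching} $\mu$ of $n$ is a finite collection of unordered pairs of
types, with repetitions allowed, in which each type $x$ appears at most $n_x$
times. A pair $\{x,x\}$ counts as two appearances. The surplus $S(\mu)$ is the
sum of $\Phi$ over the pairs of $\mu$. Its maximum is $W(n)$, and a matching
that attains it is \emph{optimal}.

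Call a payoff vector $u$ \emph{unblocked} if
\[
u_x\geq0\quad\text{and}\quad u_x+u_y\geq\Phi_{xy}\qquad\text{for all }x,y\in\X,
\]
including $x=y$. An outcome $(\mu,u)$ is \emph{stable} if $u$ is unblocked and
the wage bill $n\cdot u=\sum_x n_xu_x$ equals $S(\mu)$. A matching is stable
if it is part of a stable outcome.

\subsection{Even Populations}

The first result contains the existence theorem of CGS (their Corollary~3.1),
and adds a formula for the payoffs.

\begin{theorem}\label{th:even}
Under Assumption~\ref{as:sym}, suppose that every $n_x$ is even. Let
\[
u^*_x=\frac{W(n+e_x)-W(n-e_x)}{2}\quad\text{if }n_x>0,
\qquad u^*_x=\Pb\quad\text{if }n_x=0.
\]
Then $u^*$ is unblocked, $u^*_x\leq\Pb$ for all $x$, and $n\cdot u^*=W(n)$. In
particular, $(\mu,u^*)$ is stable for every optimal matching $\mu$.
\end{theorem}

The proofs of this and all later statements are in the appendix.

\subsection{Arbitrary Populations}

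The \emph{associated bipartite problem} has the value
\begin{equation}\label{eq:B}
B(n)=\max\Big\{\sum_{x,y}\nu_{xy}\frac{\Phi_{xy}}2\ :\
\sum_y\nu_{xy}\leq n_x,\ \ \sum_x\nu_{xy}\leq n_y,\ \ \nu_{xy}\in\mathbb{N}\Big\}.
\end{equation}
In the notation of CGS, $W(n)=\mathcal{W}_{\mathcal P}(n,\Phi)$ and
$B(n)=\mathcal{W}_{\mathcal B}(n,n,\Phi/2)$. We never need to solve this
problem, since it is just the cloned roommate market under another name.

\begin{lemma}\label{le:clone}
Under Assumption~\ref{as:sym}, $W(2n)=2B(n)$ for every population $n$.
\end{lemma}

Applying Theorem~\ref{th:even} to $2n$ then gives the main theorem of CGS
(their Theorem~3).

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:sym}, for every population $n$:

(i) a stable matching exists if and only if $W(n)=B(n)$;

(ii) every stable matching is optimal;

(iii) the payoffs $u$ of any stable outcome, together with $A=0$, solve
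\begin{equation}\label{eq:dual}
\min_{u,A}\ n\cdot u\quad\text{s.t.}\quad u_x\geq0,\quad
u_x+u_y\geq\Phi_{xy}+A_{xy},\quad A_{xy}=-A_{yx}.
\end{equation}
\end{theorem}

The next statement gathers their Theorem~1, Proposition~2 and Theorem~4. In
the bound on $B(n)$, the number of odd types replaces their factor $|\X|^2$.

\begin{theorem}[Approximate stability]\label{th:approx}
Under Assumption~\ref{as:sym}, let $k\leq|\X|$ be the number of types for
which $n_x$ is odd. If one individual of each such type is removed, the
remaining population has a stable outcome, and paying those removed the payoff
of their type costs at most $k\Pb$ in total. Moreover,
\[
W(n)\leq B(n)\leq W(n)+k\Pb .
\]
\end{theorem}

\section{Large Markets}

Fix $\X$ and $\Phi$. Consider populations $n^r$ whose sizes $N^r$ tend to
infinity and whose compositions $n^r/N^r$ tend to $f$. Let $\widehat B(f)$ be
the value of (\ref{eq:B}) with margins $f$ and nonnegative real $\nu$.
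Propositions~5 and~6 of CGS read as follows.

\begin{proposition}\label{pr:large}
Under Assumption~\ref{as:sym}, both $W(n^r)/N^r$ and $B(n^r)/N^r$ converge to
$\widehat B(f)$. The share of the population removed in
Theorem~\ref{th:approx} and the per capita cost of compensating it both
converge to zero.
\end{proposition}

\section{Partners with Different Roles}\label{sec:roles}

Now drop Assumption~\ref{as:sym}. Pairs are ordered, $(x,y)$ produces
$\Phi_{xy}$, singles are still allowed, and stability is defined as before. As
in Theorem~7 of CGS, this case reduces to the symmetric one.

\begin{proposition}\label{pr:roles}
The market with ordered pairs and the symmetric market with surplus
$\Phi'_{xy}=\max(\Phi_{xy},\Phi_{yx})$ have the same maximal surplus. One has
a stable matching if and only if the other does.
\end{proposition}

\section{Conclusion}

When every type has an even number of members, marginal productivity theory
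holds exactly for two-person partnerships, provided that the marginal product
is measured by a centered difference. The CGS criterion for any other
population is this fact applied to its clone. The proof uses the restriction
to pairs in an essential way, since pairs are the edges of a graph. It says
nothing about larger teams or about nontransferable utility.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Balinski, M. L. (1965). Integer programming: methods, uses,
computation. \emph{Management Science} 12, 253--313.
\item Bir\'o, P., W. Kern and D. Paulusma (2012). Computing solutions for
matching games. \emph{International Journal of Game Theory} 41, 75--90.
\item Chiappori, P.-A., A. Galichon and B. Salani\'e (2019). On human capital
and team stability. \emph{Journal of Human Capital} 13(2). Statement numbers
refer to arXiv:2102.06487.
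\item Demange, G. (1982). Strategyproofness in the assignment market game.
Mimeo, \'Ecole Polytechnique.
\item Deng, X., T. Ibaraki and H. Nagamochi (1999). Algorithmic aspects of the
core of combinatorial optimization games. \emph{Mathematics of Operations
Research} 24, 751--766.
\item Egerv\'ary, J. (1931). Matrixok kombinatorius tulajdons\'agair\'ol.
\emph{Matematikai \'es Fizikai Lapok} 38, 16--28.
\item Eriksson, K. and J. Karlander (2001). Stable outcomes of the roommate
game with transferable utility. \emph{International Journal of Game Theory}
29, 555--569.
\item Gabow, H. N. (2012). A combinatoric interpretation of dual variables for
weighted matching and $f$-factors. \emph{Theoretical Computer Science} 454,
136--163.
\item Gul, F. and E. Stacchetti (1999). Walrasian equilibrium with gross
substitutes. \emph{Journal of Economic Theory} 87, 95--124.
\item Leonard, H. B. (1983). Elicitation of honest preferences for the
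assignment of individuals to positions. \emph{Journal of Political Economy}
91, 461--479.
\item Nemhauser, G. L. and L. E. Trotter (1975). Vertex packings: structural
properties and algorithms. \emph{Mathematical Programming} 8, 232--248.
\item Petersen, J. (1891). Die Theorie der regul\"aren Graphs. \emph{Acta
Mathematica} 15, 193--220.
\item Rockafellar, R. T. (1966). Characterization of the subdifferentials of
convex functions. \emph{Pacific Journal of Mathematics} 17, 497--510.
\item Shapley, L. S. (1962). Complements and substitutes in the optimal
assignment problem. \emph{Naval Research Logistics Quarterly} 9, 45--48.
\item Shapley, L. S. and M. Shubik (1971). The assignment game I: the core.
\emph{International Journal of Game Theory} 1, 111--130.
\item Talman, D. and Z. Yang (2011). A model of partnership formation.
\emph{Journal of Mathematical Economics} 47, 206--212.
\item Thompson, G. L. (1981). Auctions and market games. In \emph{Essays in
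Game Theory and Mathematical Economics in Honor of Oskar Morgenstern}.
Mannheim: Bibliographisches Institut.
\item Vazirani, V. V. (2022). The general graph matching game: approximate
core. \emph{Games and Economic Behavior} 132, 478--486.
\end{list}}

\appendix
\section{Appendix: Proofs}

View a collection of pairs as a graph on $\X$, with parallel edges and loops
allowed, and with a loop adding two to the degree. Euler's theorem says that
\emph{if all degrees are even, each connected component has a closed walk that
uses each of its edges exactly once}.\footnote{A longest walk in the component
without repeated edges is closed, since otherwise it uses an odd number of
edge ends at its last vertex and can be extended. If it missed an edge, then
by connectedness it would miss one at a vertex that it visits, and restarting
it from that vertex would allow it to be extended.} Such a walk is an
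\emph{Euler tour}.

Replacing each $\Phi_{xy}$ with $\max(\Phi_{xy},0)$ changes neither $W$ nor
$B$, since pairs with negative surplus can be dissolved. Nor does it change
$\Pb$ or the set of unblocked vectors. So in the first two proofs we may
assume $\Phi\geq0$. Pairing up singles then does no harm, and \emph{every
population has an optimal matching with at most one single}.

\subsection{Proof of Theorem \ref{th:even}}

\emph{No pair blocks.} Since $W$ is nondecreasing, $u^*\geq0$. If $n_x=0$ or
$n_y=0$, then $u^*_x+u^*_y\geq\Pb\geq\Phi_{xy}$. Otherwise, adding a pair
$\{x,y\}$ to an optimal matching of $n-e_y$ shows that
\begin{equation}\label{eq:key}
W(n+e_x)\geq W(n-e_y)+\Phi_{xy}.
\end{equation}
Averaging this with the same inequality for $(y,x)$ gives
$u^*_x+u^*_y\geq\Phi_{xy}$.

\medskip\noindent
\emph{Wages exhaust output.} Let $\mu$ be an optimal matching of $n$ with no
single, and let $\{x,y\}$ be one of its pairs. We show that (\ref{eq:key}) is
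an equality. Let $\mu'$ be an optimal matching of $n+e_x$ with exactly one
single, and let $z$ be her type. Form the graph whose edges are the pairs of
$\mu$ and those of $\mu'$, and replace one edge $\{x,y\}$ with a marked edge
$\{z,y\}$. The vector of degrees is
\[
n+(n+e_x-e_z)+(e_z-e_x)=2n .
\]
A component $C$ therefore has $\sum_{t\in C}n_t$ edges, an even number. Color
them alternately red and blue along an Euler tour. Each passage through a
vertex, including the one that closes the tour, uses one red and one blue edge
end. So each type $t$ has degree $n_t$ in each color, and each color is a
matching of $n$. Deleting the marked edge turns one of the two into a matching
of $n-e_y$. Adding up the surplus of the unmarked edges, we obtain
\[
W(n)+W(n+e_x)-\Phi_{xy}\ \leq\ W(n)+W(n-e_y),
\]
which is the reverse of (\ref{eq:key}).

The same holds with $x$ and $y$ interchanged, so $u^*_x+u^*_y=\Phi_{xy}$ for
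every pair of $\mu$. Since $\mu$ has no single, this gives $u^*_x\leq\Pb$
whenever $n_x>0$, and summing over its pairs gives $n\cdot u^*=W(n)$.\qed

\subsection{Proof of Lemma \ref{le:clone}}

Given $\nu$ feasible in (\ref{eq:B}), form $\nu_{xy}$ pairs $\{x,y\}$ for each
ordered $(x,y)$. This is a matching of $2n$ with surplus
$\sum_{x,y}\nu_{xy}\Phi_{xy}$, so $W(2n)\geq2B(n)$. Conversely, an optimal
matching of $2n$ with no single is a graph with degrees $2n$. Orient its edges
along Euler tours, and let $\nu_{xy}$ count the edges from $x$ to $y$. Each
type $x$ is entered $n_x$ times and left $n_x$ times, so $\nu$ is feasible and
$W(2n)\leq2B(n)$.\qed

\subsection{Proof of Theorem \ref{th:main}}

If $u$ is unblocked, summing $\Phi_{xy}\leq u_x+u_y$ over the pairs of an
optimal matching gives $W(m)\leq m\cdot u$ for every population $m$. For
$m=2n$, Theorem~\ref{th:even} provides an unblocked vector that achieves
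equality. By Lemma~\ref{le:clone}, therefore,
\begin{equation}\label{eq:min}
B(n)=\min\{n\cdot u:\ u\text{ unblocked}\}.
\end{equation}
Hence, for every matching $\mu$ of $n$ and every unblocked $u$,
\begin{equation}\label{eq:chain}
S(\mu)\leq W(n)\leq B(n)\leq n\cdot u .
\end{equation}
The outcome $(\mu,u)$ is stable exactly when all three inequalities are
equalities. The first and the last can always be made equalities by the choice
of $\mu$ and of $u$. This proves (i) and (ii), and shows that stable payoffs
attain the minimum in (\ref{eq:min}). Finally, averaging the constraints for
$(x,y)$ and $(y,x)$ in (\ref{eq:dual}) eliminates $A$. Thus every feasible $u$
is unblocked, and every unblocked $u$ is feasible with $A=0$. This proves
(iii).\qed

\subsection{Proof of Theorem \ref{th:approx}}

The remaining population $n'$ is even. Theorem~\ref{th:even} gives it a stable
outcome whose payoffs $u^*$ are all at most $\Pb$, so the compensation
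$(n-n')\cdot u^*$ is at most $k\Pb$. By (\ref{eq:chain}),
\[
W(n)\leq B(n)\leq n\cdot u^*\leq W(n')+k\Pb\leq W(n)+k\Pb.\qed
\]

\subsection{Proof of Proposition \ref{pr:large}}

For any real $\nu\geq0$ with margins at most $n$ and any unblocked $u$, we
have $\sum\nu_{xy}\Phi_{xy}/2\leq\sum\nu_{xy}(u_x+u_y)/2\leq n\cdot u$. So
(\ref{eq:min}) gives $\widehat B(n)=B(n)$ for integer $n$, and by scaling
$B(n^r)/N^r=\widehat B(n^r/N^r)$. The function $\widehat B$ is continuous:
shrinking the rows and then the columns of a solution for $f$ until it is
feasible for $g$ loses at most $\Pb\sum_x|f_x-g_x|$. Thus
$B(n^r)/N^r\to\widehat B(f)$. The other claims follow from
Theorem~\ref{th:approx}, since $k/N^r\leq|\X|/N^r\to0$.\qed

\subsection{Proof of Proposition \ref{pr:roles}}

Each pair can be put in its more productive order, so the maximal surpluses
agree. The unblocked vectors also agree, because $u_x+u_y$ is symmetric in $x$
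and $y$. In both markets the wage bill of an unblocked vector is at least the
maximal surplus, and a stable outcome exists exactly when some unblocked
vector achieves equality.\qed

\end{document}
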